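# Estimating the complexity index of fractal functional data: optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the small-ball probabilities of a random element of a separable semi-metric space are uniformly comparable to $h^\theta$, with $\theta>1$, and factorize as $\psi(\chi)h^\theta$ up to a uniform remainder $O(h^{\theta+\rho})$. The exponent $\rho$ and the constants are known. When the factorization is exact up to a fixed radius, we show that the complexity index $\theta$ can be estimated at the rate $n^{-1-1/\theta}$. We construct random curves in $\mathcal C[0,1]$, with the uniform norm, for which no estimator does better. For finite $\rho$ we obtain upper and lower bounds that match up to constants, except for a logarithmic gap at $\rho=\theta/2$. The optimal rate is faster than $n^{-1/2}$ whenever $\rho>\theta/2$. It is attained by a reweighted pair count that uses only the distances between observations.

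**Keywords:** Complexity index, Small-ball probability, Minimax lower bound, Correlation dimension.

## 1 Introduction

The complexity of a random curve $X$ can be described by the speed at which the probability of a ball vanishes with its radius. Bongiorno, Goia and Vieu [2, 3] base this description on the factorization

$$\mathbb P(X\in B(\chi,h))\sim\psi(\chi)\,\phi_\theta(h)\qquad\text{as }h\to0, \tag{1}$$

with surrogate density $\psi$, volumetric term $\phi_\theta$ and complexity index $\theta$. They estimate $\theta$ by fitting $\phi_\theta$ to the proportion $\phi_n(h)$ of sample pairs within distance $h$, and [3] states a central limit theorem at the rate $n^{-1/2}$. An extension to time series is given in [1]. The present paper determines how far this rate can be improved in the fractal case, where $\phi_\theta(h)$ is proportional to $h^\theta$ (see [6]).

In that case $\theta$ is also the correlation dimension, classically estimated by pair counts [4, 7, 14]. Theiler [15] found that their statistical error is generically of order $n^{-1/2}$, but of order $n^{-1}$ for very uniform sets. An exact factorization provides this kind of uniformity: the first Hoeffding projection of $\phi_n$ is then a random multiple of $\phi_\theta$, which a scale-invariant fit ignores. For data on manifolds, bias corrections are studied in [5] and minimax bounds for the integer dimension in [9].

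Since there are about $n^2$ distances, one might expect $n^{-1}$ to be the limit. With a relative remainder $O(h^\rho)$ in (1), the corresponding guess is $n^{-2\rho/(2\rho+\theta)}$, the optimal rate of Hall and Welsh [8] for $n^2$ independent observations. The first guess is wrong, and so is the second when $\rho>\theta/2$. For $\theta>1$ and under the uniform conditions of Section 2, the best rate available in all separable semi-metric spaces is $n^{-\kappa}$, where

$$\kappa=\kappa(\theta,\rho)=
\begin{cases}
\dfrac{2\rho}{2\rho+\theta}, & \rho\le\theta/2,\\[2ex]
\Big(1+\dfrac1\theta\Big)\dfrac{2\rho}{2\rho+\theta+2}, & \theta/2<\rho<\infty,\\[2ex]
1+\dfrac1\theta, & \rho=\infty\ \text{(exact factorization)}.
\end{cases}$$

At $\rho=\theta/2$ this is proved only up to a logarithmic factor.

The gain has two sources. The factorization holds at every centre $\chi$, not merely on average, and the triangle inequality forces nearby observations to have almost the same distances to the others. Together these facts allow part of the sampling error to be learned and removed. For the lower bound, the difficulty is to randomize the distances while preserving both the triangle inequality and the exact probability of every ball.

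Section 2 gives the model and the estimator. Section 3 establishes its rate of convergence. Section 4 constructs the examples which show that the rate is optimal.

## 2 Estimating the complexity index

Let $(\mathcal F,d)$ be a separable semi-metric space: $d$ is symmetric and satisfies the triangle inequality, but may vanish off the diagonal. Balls are closed. Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and support $S$.

Fix $A>1$ and $\rho\in(0,\infty]$. We write $\mu\in\mathcal P(\theta,\rho)$ if there is a function $\psi$ such that, for all $\chi\in S$ and $0<h\le1$,

$$A^{-1}h^\theta\le\mu(B(\chi,h))\le Ah^\theta, \tag{2}$$

$$|\mu(B(\chi,h))-\psi(\chi)h^\theta|\le Ah^{\theta+\rho}. \tag{3}$$

For $\rho=\infty$ the right side of (3) is read as $0$. The multiplicative constant of the volumetric term is absorbed in $\psi$.

We take $\theta\in\Theta=[\theta_-,\theta_+]\subset(1,\infty)$. The classes with $\theta<1$ are empty. Indeed, for finite $\rho$ and small $h$, (3) makes the distances from $\chi$ to $S$ $O(h^{1+\rho})$-dense in $[h/2,h]$, whereas by (2) the set $S\cap B(\chi,h)$ is covered by $O(h^{-\rho\theta})$ balls of radius $h^{1+\rho}$.

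Put $r_n=n^{-\kappa}$, $h_n=n^{-\kappa/\rho}$ and $m_n=nh_n^\theta$, with $h_n=1$ if $\rho=\infty$. Substitution gives

$$r_n^2=\frac{\max(m_n,1)^{-2/\theta}}{n\,m_n},\qquad h_n^\rho=r_n\ \text{ if }\rho<\infty. \tag{4}$$

Moreover, $m_n$ is a power of $n$ whose exponent exceeds $-1$ and has the sign of $2\rho-\theta$.

The estimator consists of a pilot value and eight updates. Let $N=\lfloor n/41\rfloor$, and form one block of $N$ observations and eight disjoint blocks of $5N$. Denote by $\Pi$ the projection onto $\Theta$. Any undefined estimate is set to $\theta_-$.

**Pilot.** From the first block compute $\phi_N(\bar h)$ at $\bar h=N^{-1/(4\theta_+)}$, and let $t_0=\Pi(\log\phi_N(\bar h)/\log\bar h)$. Set

$$h=N^{-\kappa(t_0,\rho)/\rho},\quad \delta=N^{-1/t_0},\quad m=Nh^{t_0},\quad \Lambda=m\delta^2/h^2,\quad\gamma=1/(2A^2).$$

Define the symmetric kernels

$$a(x,y)=2\,\frac{d(x,y)}h\Big(1-\frac{d(x,y)}h\Big)_+,\qquad b(x,y)=\Big(1-\frac{d(x,y)}h\Big)_+^2,\qquad K_t=a-tb .$$

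For a signed measure $w$, write $w(f)=\int f\,dw$ and $K_tw(x)=\int K_t(x,y)\,w(dy)$, and similarly $aw$ and $bw$.

**Update of a value $t$.** From disjoint parts of a new block, take:

- two empirical measures $\mu_U$ and $\mu_V$, of $N$ observations each;
- $M=\lfloor\gamma^2N/4\rfloor$ observations, and among them a maximal subset $\{Z_i\}$ with mutual distances greater than $\delta$;
- a set $\mathcal Y$ of $\min(N',2N)$ observations, where $N'$ is an independent Poisson variable of mean $N$.

Let $w_\beta=\mu_U+\sum_i\beta_i\delta_{Z_i}$, where $\delta_{Z_i}$ is a point mass, and let $|\cdot|$ be the Euclidean norm. If $m\le1$, put $w=\mu_U$. Otherwise put $w=w_{\hat\beta}$, where $\hat\beta$ minimizes

$$\sum_{y\in\mathcal Y}(K_tw_\beta(y))^2+\Lambda|\beta|^2\quad\text{over}\quad\mathcal B=\Big\{\beta:\ \sum_i|\beta_i|\le\gamma,\ |\beta|\le N^{-1/4}\Big\}.$$

The updated value is

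$$t'=\Pi\left(\frac{\mu_V(aw)}{\mu_V(bw)}\right).$$

The estimator $\theta_n$ is the result of eight successive updates of $t_0$. With $w=\mu_U$, an update is a smoothed ratio of pair counts, of the type introduced in [14]. The improvement comes from the weights $\hat\beta$.

## 3 Rate of convergence

The following bound is uniform over the laws and over the spaces.

**Theorem 1** *Fix $A>1$, $\rho\in(0,\infty]$ and a compact interval $\Theta\subset(1,\infty)$. For every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $\varepsilon,A,\rho,\Theta$, such that*

$$\mathbb P\big(|\theta_n-\theta|>Cn^{-\kappa(\theta,\rho)}\big)\le\varepsilon$$

*for all $n\ge n_0$, every separable semi-metric space, every $\theta\in\Theta$ and every $\mu\in\mathcal P(\theta,\rho)$.*

The proof compares $\hat\beta$ with nearest-neighbour control variate weights, of the kind studied by Leluc, Portier, Segers and Zhuman [11] for Monte Carlo integration. Those weights require knowledge of $\mu$. The next proposition shows that the fitted weights do as well. Its leave-out argument is related to the analysis of ridge regression in [12]; removing whole cells of points avoids a logarithmic loss. Throughout, $\|\cdot\|$ is the norm of $L^2(\mu)$.

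**Proposition 1** *Let $\mu$ satisfy (2) with $\theta\in\Theta$ and $\operatorname{diam}S\le1$. Let $\Lambda>0$, $0<\delta<1$ and $C_0^{-1}\le N\delta^\theta\le C_0$. Let $f_\beta(x)=f_0(x)+\langle v(x),\beta\rangle$, where $f_0$ is bounded and measurable and the vector-valued map $v$ satisfies*

$$|v(x)-v(y)|\le C_0\sqrt\Lambda\,d(x,y)/\delta\qquad(x,y\in S). \tag{5}$$

*Let $\mathcal Y$ be a Poisson process of intensity $N\mu$, and let $\hat\beta$ minimize $\sum_{y\in\mathcal Y}f_\beta(y)^2+\Lambda|\beta|^2$ over a nonempty compact convex set $\mathcal B$. Then*

$$\mathbb E\big[\|f_{\hat\beta}\|^2\,\mathbb I_{\{\mathcal Y\ne\emptyset\}}\big]\le C\min_{\beta\in\mathcal B}\big(\|f_\beta\|^2+\Lambda|\beta|^2/N\big),$$

*where $C$ depends only on $A,C_0,\Theta$.*

**Proof of Theorem 1** All constants and stochastic orders below are uniform in $\mathcal F,\theta,\mu$. Replacing $d$ by $\min(d,1)$ leaves the estimator unchanged and preserves (2), as well as (3) for radii below $1$. We may thus assume $\operatorname{diam}S\le1$.

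*The pilot.* By (2), the mean of $\phi_N(\bar h)$ lies between $A^{-1}\bar h^\theta$ and $A\bar h^\theta$, and $\bar h^\theta\ge N^{-1/4}$. Its variance is $O(1/N)$. Hence $|t_0-\theta|\le C/\log N$ with probability tending to one. Condition on such a value of $t_0$. The exponents defining $h,\delta,m$ are Lipschitz in $t_0$, so

$$h\asymp h_n,\qquad N\delta^\theta\asymp1,\qquad m\asymp Nh^\theta\asymp(h/\delta)^\theta\asymp m_n .$$

It suffices to prove that, uniformly in $t\in\Theta$, one update satisfies

$$|t'-\theta|=O_P\big(r_n+N^{-1/4}|t-\theta|\big). \tag{6}$$

Eight updates then give an error $O_P(r_n+N^{-2})$, which is $O_P(r_n)$ since $\kappa<2$.

*The ratio.* If $k$ is Lipschitz and vanishes on $[1,\infty)$, then

$$\int k(d(x,y)/h)\,\mu(dy)=-\int_0^1k'(u)\,\mu(B(x,hu))\,du .$$

For the profiles of $b$ and $a$, the integral $-\int_0^1k'(u)u^\theta du$ equals $c_\theta=2/((\theta+1)(\theta+2))$ and $\theta c_\theta$, respectively. Thus (2)–(4) give, on $S$,

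$$A^{-1}c_\theta h^\theta\le b\mu\le Ac_\theta h^\theta,\qquad|K_\theta\mu|\le Ch^\theta r_n. \tag{7}$$

By symmetry of the kernels and the constraint $\sum|\beta_i|\le\gamma$,

$$|\mu(K_\theta w)|=|w(K_\theta\mu)|\le Ch^\theta r_n,\qquad\mu(bw)=w(b\mu)\ge c_\theta h^\theta/(2A).$$

Before projection, the error of the update is $\mu_V(K_\theta w)/\mu_V(bw)$, and $\mu_V$ is independent of $w$. Chebyshev's inequality therefore yields

$$|t'-\theta|=O_P\Big(r_n+\frac{\|K_\theta w\|}{\sqrt N\,h^\theta}\Big)\qquad\text{provided that }\|bw\|=o_P(\sqrt N h^\theta). \tag{8}$$

*The case $m\le1$.* The kernels are bounded and vanish when $d\ge h$. For any $m$, a variance computation and (7) give

$$\mathbb E\|b\mu_U\|^2\le Ch^{2\theta}(1+1/m),\qquad\mathbb E\|K_\theta\mu_U\|^2\le Ch^{2\theta}(r_n^2+1/m). \tag{9}$$

If $m\le1$, then $1/m\asymp Nr_n^2$ by (4). So (8) and (9) prove (6).

*The case $m>1$.* Now $h>\delta$. The balls $B(Z_i,\delta/2)$ are disjoint, so by (2) a ball of radius $h$ centred in $S$ contains at most $Cm$ of the $Z_i$. By Cauchy–Schwarz, every $\beta\in\mathcal B$ satisfies

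$$\Big\|\sum_i\beta_i\,b(\cdot,Z_i)\Big\|^2\le Cmh^\theta|\beta|^2\le Ch^{2\theta}N^{1/2}.$$

Together with (9), this gives

$$\|bw\|=O_P(h^\theta N^{1/4}). \tag{10}$$

The kernel $K_t$ is $(C/h)$-Lipschitz in each variable. The same count of the $Z_i$ shows that $v(x)=(K_t(x,Z_i))_i$ satisfies $|v(x)-v(y)|^2\le Cm\,d(x,y)^2/h^2$, which is (5).

Let $\pi(y)$ be the nearest $Z_i$ to $y$, with ties broken by index, and define

$$\beta_i^*=(\mu-\mu_U)\{y:\pi(y)=Z_i\}.$$

Given the $Z_i$, we have $\mathbb E|\beta^*|^2\le1/N$ and $\mathbb E\sum|\beta_i^*|\le\sqrt{M/N}\le\gamma/2$. Changing one observation in $\mu_U$ changes $\sum|\beta_i^*|$ by at most $2/N$. Markov's inequality and the bounded differences inequality imply $\mathbb P(\beta^*\in\mathcal B)\to1$.

By maximality of $\{Z_i\}$ and (2), $\mathbb P(d(y,\pi(y))>\delta+r)\le\exp(-Mr^\theta/A)$ for $y\in S$ and $r\le 1$. Hence $\mathbb E\,d(y,\pi(y))^2\le C\delta^2$. Next,

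$$K_tw_{\beta^*}(x)=K_t\mu(x)+\int\big[K_t(x,y)-K_t(x,\pi(y))\big]\,(\mu_U-\mu)(dy).$$

The bracket is bounded by $Cd(y,\pi(y))/h$, and it vanishes unless $x\in B(y,h)\cup B(\pi(y),h)$. Consequently

$$\mathbb E\big[\|K_tw_{\beta^*}\|^2+\Lambda|\beta^*|^2/N\big]\le\|K_t\mu\|^2+\frac{Ch^{\theta-2}\delta^2}{N}\le Ch^{2\theta}\big(|t-\theta|^2+Nr_n^2\big),$$

where the last step uses (4) and (7).

With probability tending to one, $\mathcal Y$ is nonempty and coincides with a Poisson process of intensity $N\mu$. Proposition 1, applied conditionally on $\mu_U$ and the $Z_i$, gives

$$\|K_tw\|=O_P\big(h^\theta(|t-\theta|+\sqrt N r_n)\big).$$

Finally, $\|K_\theta w\|\le\|K_tw\|+|t-\theta|\,\|bw\|$. Inserting this and (10) in (8) proves (6). ∎

**Proof of Proposition 1** For a finite configuration $\mathcal Y$, write $\beta_{\mathcal Y}$ for the minimizer and $f_{\mathcal Y}$ for the fitted function.

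Suppose that $\mathcal Y'$ is obtained from $\mathcal Y$ by removing a set $\mathcal R$ of $\nu$ points, each within distance $s\delta$ of $\mathcal Y'$, where $s\ge1$. We claim that

$$\sum_{y\in\mathcal R}f_{\mathcal Y'}(y)^2\le C\nu^2s^4\sum_{y\in\mathcal R}f_{\mathcal Y}(y)^2. \tag{11}$$

Put $D=f_{\mathcal Y'}-f_{\mathcal Y}$. Adding the first-order optimality inequalities of the two convex problems gives

$$J:=\sum_{\mathcal Y'}D^2+\Lambda|\beta_{\mathcal Y'}-\beta_{\mathcal Y}|^2\le\sum_{\mathcal R}f_{\mathcal Y}D .$$

Comparing each $y\in\mathcal R$ with a nearest point of $\mathcal Y'$ and using (5), we get $D(y)^2\le Cs^2J$. Hence $\sum_{\mathcal R}D^2\le C\nu s^2\sum_{\mathcal R}f_{\mathcal Y}D$, and (11) follows by Cauchy–Schwarz.

We now split $\int f_{\mathcal Y}^2\,d\mu$ according to the value of $d(x,\mathcal Y)$. The Mecke formula [10, Chapter 4] states that, for measurable $F\ge0$,

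$$\mathbb E\sum_{y\in\mathcal Y}F(y,\mathcal Y\setminus\{y\})=N\,\mathbb E\int F(x,\mathcal Y)\,\mu(dx).$$

With (11) for $\nu=s=1$, it gives

$$N\,\mathbb E\int_{\{d(x,\mathcal Y)\le\delta\}}f_{\mathcal Y}^2\,d\mu\le C\,\mathbb E\sum_{\mathcal Y}f_{\mathcal Y}^2. \tag{12}$$

Next let $r=2^i\delta<1$ with $i\ge0$. Partition $S$ into the Voronoi cells of a maximal $r/2$-separated set. Each cell $Q$ has diameter at most $r$, and $\lambda_Q:=N\mu(Q)\asymp2^{i\theta}$. Let $E_Q$ be the event that every point of $Q$ is within $3r$ of $\mathcal Y\setminus Q$, and put

$$I_Q=\mathbb E\Big[\mathbb I_{E_Q}\int_Qf_{\mathcal Y\setminus Q}^2\,d\mu\Big].$$

If $x\in Q$ and $r<d(x,\mathcal Y)\le2r$, then $E_Q$ holds and $\mathcal Y\cap Q$ is empty. The restrictions of $\mathcal Y$ to $Q$ and to its complement are independent, so

$$\mathbb E\int_{Q\cap\{r<d(x,\mathcal Y)\le2r\}}f_{\mathcal Y}^2\,d\mu\le e^{-\lambda_Q}I_Q. \tag{13}$$

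On $E_Q$, inequality (11) applies with $\mathcal R=\mathcal Y\cap Q$ and $s=3\cdot2^i$. Divide it by $\nu^2$ and take expectations over $E_Q\cap\{\nu\ge1\}$. The left side becomes $\mathbb E[\nu^{-1}\mathbb I_{\{\nu\ge1\}}]\,I_Q/\mu(Q)$. Since $\nu$ is Poisson with mean $\lambda_Q$, Jensen's inequality gives

$$\mathbb E[\nu^{-1}\mathbb I_{\{\nu\ge1\}}]=\lambda_Q\,\mathbb E(1+\nu)^{-2}\ge\lambda_Q(1+\lambda_Q)^{-2}.$$

Therefore

$$NI_Q\le C\,16^i(1+\lambda_Q)^2\,\mathbb E\sum_{\mathcal Y\cap Q}f_{\mathcal Y}^2 .$$

Insert this in (13) and sum over $Q$ and $i$. The series converges because of the factor $e^{-\lambda_Q}$. Adding (12), we obtain

$$N\,\mathbb E\big[\|f_{\mathcal Y}\|^2\,\mathbb I_{\{\mathcal Y\neq\emptyset\}}\big]\le C\,\mathbb E\sum_{\mathcal Y}f_{\mathcal Y}^2 .$$

By minimality, the last expectation is at most $N\|f_\beta\|^2+\Lambda|\beta|^2$ for every $\beta\in\mathcal B$. ∎

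## 4 Lower bound

This section shows that Theorem 1 is optimal, even among estimators that use the entire curves. Put

$$s_n=n^{-\kappa(\theta,\rho)}\ \text{ if }\rho\ne\theta/2,\qquad s_n=n^{-1/2}(\log n)^{-1/(\theta-1)}\ \text{ if }\rho=\theta/2 .$$

**Theorem 2** *Let $\mathcal F=\mathcal C[0,1]$ with the uniform norm, and fix $A>1$, $\theta>1$ and $\rho\in(0,\infty]$. There is $c>0$ with the following property. For all large $n$ and every estimator $\hat\theta$, possibly randomized, there exist $\vartheta\in\{\theta,\theta+2cs_n\}$ and $\mu\in\mathcal P(\vartheta,\rho)$ such that*

$$\mathbb P_\mu\big(|\hat\theta(X_1,\dots,X_n)-\vartheta|\ge cs_n\big)\ge1/3 .$$

*The law $\mu$ can be chosen with compact support and constant surrogate density.*

Since $n^{-\kappa(\vartheta,\rho)}\asymp n^{-\kappa(\theta,\rho)}$ for these values of $\vartheta$, the two theorems match whenever $\rho\ne\theta/2$. Theorem 2 rests on the following construction, in which TV denotes the total variation distance.

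**Proposition 2** *Let $\theta>1$ and $\epsilon>0$. Let $q>k\ge1$ and $j_1>j_0\ge0$ be integers such that*

$$\eta:=2^{q/\theta-k}\le\frac{1-1/\theta}{128},\qquad100\cdot2^k\epsilon\,(j_1+1)\le1. \tag{14}$$

*Put $u_0=2^{-j_0}$ and $L=2^{q-k}$. There exist a compact metric space and two random probability measures $\mu_0,\mu_1$ on it with the following properties.*

*(a) For every realization, every $\chi$ in the respective support and every $0<h\le1$,*

$$\mu_0(B(\chi,h))=h^\theta,\qquad\mu_1(B(\chi,h))=h^\theta\min(1,h^\theta/u_0)^\epsilon .$$

*(b) For every $n$, with an absolute constant $C$,*

$$\mathrm{TV}\big(\mathbb E\mu_0^{\otimes n},\mathbb E\mu_1^{\otimes n}\big)\le Cn\sqrt{u_0}\,2^k\epsilon+n^22^{-j_1}+2^{j_0+k}\big(2enu_02^{-q}\big)^{L/2}.$$

In the exact case the idea is the following. Split a Cantor set into cells of mass about $1/n$. The triangle inequality leaves room to perturb the distances between two cells by about $n^{-1/\theta}$. We arrange for the ball probabilities to depend only on row and column averages of these perturbations. The averages are hard to recover because the sample misses at least half of the cells.

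Randomizing binary digits while preserving uniformity is reminiscent of Owen's scrambling [13], and the alternative volumetric term is in the spirit of [8]. The standard device of additive secret sharing prevents the curves themselves from revealing further information.

**Proof of Theorem 2** Take $\epsilon=2cs_n/\theta$ and $j_1=\lceil3\log_2n\rceil$. Choose $j_0$ with $h_n^\theta/2<u_0\le h_n^\theta$. Then $nu_0\asymp m_n$ and $2^{j_0}\le2n^2$. Given $q$, let $k$ be the least integer satisfying the first inequality in (14), so that $2^k\asymp2^{q/\theta}$ and $L\asymp2^{q(1-1/\theta)}$. Choose $q$ as follows.

- If $\rho>\theta/2$, take the least $q$ with $2^q\ge4enu_0$. Then $2^k\asymp m_n^{1/\theta}$, and $L$ grows like a power of $n$.
- If $\rho<\theta/2$, then $m_n$ is a negative power of $n$. Take a constant $q$ so large that $q>k$ and $n^2m_n^{L/2}\to0$.
- If $\rho=\theta/2$, then $m_n=1$. Take the least $q$ with $L\ge8\log_2n$, so that $2^k\asymp(\log n)^{1/(\theta-1)}$.

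In each case the last two terms in (b) tend to zero, and (4) gives $n\sqrt{u_0}\,2^k\le C/s_n$. Also $2^k\epsilon(j_1+1)=O(\log n/\sqrt{nm_n})\to0$, so (14) holds for large $n$. For small $c$ and large $n$, the distance in (b) is therefore at most $1/3$.

Clearly $\mu_0\in\mathcal P(\theta,\rho)$, with $\psi=1$. Put $\theta'=\theta(1+\epsilon)=\theta+2cs_n$ and $h_0=u_0^{1/\theta}$. By (a),

$$\mu_1(B(\chi,h))/h^{\theta'}=\max(h,h_0)^{-\theta\epsilon}\in[1,u_0^{-\epsilon}].$$

Since $u_0^{-\epsilon}\to1$, condition (2) holds with index $\theta'$. Take $\psi=u_0^{-\epsilon}$. The remainder in (3) vanishes for $h\le h_0$, which covers all radii if $\rho=\infty$. If $\rho<\infty$ and $h>h_0$, then

$$|h^{-\theta\epsilon}-h_0^{-\theta\epsilon}|\le A\theta\epsilon\log(h/h_0)\le A\,\frac{\theta\epsilon}{\rho h_0^\rho}\,h^\rho\le Ah^\rho$$

for small $c$, because $h_0^\rho\asymp r_n$. Thus $\mu_1\in\mathcal P(\theta',\rho)$.

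By the Banach–Mazur theorem, every separable metric space embeds isometrically in $\mathcal C[0,1]$. We may therefore regard $\mu_0,\mu_1$ as laws of random curves. With $P_\tau=\mathbb E\mu_\tau^{\otimes n}$, every estimator satisfies

$$P_0(|\hat\theta-\theta|\ge cs_n)+P_1(|\hat\theta-\theta'|\ge cs_n)\ge1-\mathrm{TV}(P_0,P_1)\ge2/3 .$$

Hence some realization of $\mu_0$ or $\mu_1$ has error probability at least $1/3$. ∎

**Proof of Proposition 2** Let $\Sigma=\{0,1\}^{\mathbb N}$, with coordinatewise addition modulo 2 and the uniform measure. For $z\in\Sigma$, let $z|_l$ be its prefix of length $l$, let $j(z)$ be the position of its first 1 (with $j(0)=\infty$), and put $\bar z=\sum_{i\ge1}z_i2^{-i}$. Then $\overline{z+z'}\le\bar z+\bar z'$, and $\bar z$ is uniform on $[0,1]$ when $z$ is uniform.

*Step 1: local distribution functions.* Put $u_1=2^{-j_1}$ and

$$g(u)=u\big[\min\{1,\max(u,u_1)/u_0\}^\epsilon-1\big],\qquad0\le u\le1 .$$

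Consider the grid in $(0,1]$ which, on each interval $[2^{-j},2^{1-j}]$ with $j\ge1$, consists of the multiples of $2^{1-j-k}$. For a node $p$, let $I_p$ be the interval between its two neighbours; for $p=1$ the right endpoint is $1$. Let $U_p$ be the uniform distribution function on $I_p$. Let $\varphi_p$ be the piecewise linear function equal to $1$ at $p$ and to $0$ at the other nodes. Define

$$F_{p,t}(u)=U_p(u)+\frac{2t}{|I_p|}\,g(u)\varphi_p(u).$$

Every grid interval belongs to exactly two of the $I_p$, and $\sum_p\varphi_p=1$. Thus

$$\sum_p\frac{|I_p|}2F_{p,t}(u)=u+t\,g(u). \tag{15}$$

Let $z\ne0$ and $j=j(z)$. The prefix $z|_{j+k}$ determines a dyadic interval of length $2^{-j-k}$ containing $\bar z$. Exactly one of its endpoints is a node; call it $p(z)$. For uniform $z$, we have $\mathbb P(p(z)=p)=|I_p|/2$. Also, for $p=p(z)$,

$$\bar z\in I_p\subset[2^{-j-1},2^{2-j}],\qquad|I_p|\le2^{3-j-k},\qquad|\varphi_p'|\le2^{j+k}. \tag{16}$$

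If $j<j_0$, then $g=0$ on $I_p$, so $F_{p,t}=U_p$ for all $t$. In this case put $\mathcal T_j=\{0\}$.

If $j\ge j_0$, put

$$\ell_j=\min(j,j_1)-j_0+1,\qquad R_j=\lfloor(100\cdot2^k\epsilon\ell_j)^{-1}\rfloor,\qquad\mathcal T_j=L^{-2}\mathbb Z\cap[-5R_j,5R_j].$$

By (14), $R_j\ge1$. On $I_p$ we have $|g(u)|\le\epsilon\ell_ju$ and, almost everywhere, $|g'|\le2\epsilon\ell_j$. Hence $|(g\varphi_p)'|\le5\cdot2^k\epsilon\ell_j$, and $|t(g\varphi_p)'|\le1/4$ for $t\in\mathcal T_j$. Moreover $g\varphi_p$ vanishes at the endpoints of $I_p$.

In both cases, for $t\in\mathcal T_j$, the function $F_{p,t}$ is a distribution function on $I_p$ with density at least $1/(2|I_p|)$. Its inverse $F_{p,t}^{-1}:[0,1]\to I_p$ is $2|I_p|$-Lipschitz.

*Step 2: the metric space.* Choose a finite power $G$ of $\mathbb Z/2\mathbb Z$ large enough to admit injections $\mathrm{enc}_j:\mathcal T_j\to G$ for all $j$. Let $\mathrm{dec}_j:G\to\mathcal T_j$ be left inverses. Put

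$$\mathcal W=\{z|_{j(z)+q}:z\ne0\},\qquad\Omega=\Sigma\times G^{\mathcal W}.$$

Then $\Omega$ is a compact abelian group in which every element is its own inverse. For $\omega=(z,\sigma)$ with $z\ne0$ and $j=j(z)$, define

$$t(\omega)=\mathrm{dec}_j(\sigma_{z|_{j+q}}),\qquad v(z)=\sum_{i\ge1}z_{j+q+i}2^{-i},\qquad u(\omega)=F^{-1}_{p(z),t(\omega)}(v(z)).$$

Set $u(\omega)=0$ if $z=0$. Let $l(\omega)$ be the minimum of $j(z)$ and of the lengths of the words $\mathsf w$ with $\sigma_{\mathsf w}\ne0$. Put

$$\Delta(\omega)=\max\{u(\omega)^{1/\theta},\ \tfrac12\,2^{-l(\omega)/\theta}\}.$$

We claim that $\Delta$ is subadditive. Let $\omega''=\omega+\omega'$. Since $l(\omega'')\ge\min(l(\omega),l(\omega'))$, it suffices to prove that

$$u(\omega'')^{1/\theta}\le\Delta(\omega)+\Delta(\omega') \tag{17}$$

when $z''\ne0$. By symmetry assume $\bar z'\le\bar z$, and write $j=j(z'')$ and $l=l(\omega')$.

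Suppose first that $l>j+q$. Then $\omega$ and $\omega''$ have the same $p$ and $t$, and $|v(z)-v(z'')|\le2^{j+q+1-l}$. Step 1 gives $|u(\omega)-u(\omega'')|\le2^{5+q-k-l}$. The derivative of $u\mapsto u^{1/\theta}$ on $I_p$ is at most $2^{1+j-j/\theta}$. Since $\theta>1$ and $l-j-q>0$,

$$|u(\omega)^{1/\theta}-u(\omega'')^{1/\theta}|\le2^{6-k-j/\theta-(l-j-q)}\le64\eta\,2^{-l/\theta}\le\Delta(\omega').$$

This proves (17) in the first case.

Suppose now that $l\le j+q$, so that $\Delta(\omega')\ge\frac122^{-(j+q)/\theta}$. Put $\alpha=2^{3-k}<1$. By (16), every element of $\Omega$ satisfies

$$(1-\alpha)\bar z^{1/\theta}\le u(\omega)^{1/\theta}\le(1+\alpha)\bar z^{1/\theta}.$$

Concavity and $\bar z'\le\bar z$ give $(\bar z'')^{1/\theta}\le\bar z^{1/\theta}+\theta^{-1}(\bar z')^{1/\theta}$. Therefore

$$\begin{aligned}
u(\omega'')^{1/\theta}&\le(1-\alpha)(\bar z'')^{1/\theta}+2\alpha(\bar z'')^{1/\theta}\\
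&\le\Delta(\omega)+\theta^{-1}\Delta(\omega')+2^{5-k-j/\theta}\\
&\le\Delta(\omega)+(\theta^{-1}+64\eta)\,\Delta(\omega'),
\end{aligned}$$

and (17) follows from (14).

Thus $\Delta(\omega+\omega')$ is a metric on $\Omega$. It induces the product topology, because $\frac122^{-l(\omega)/\theta}\le\Delta(\omega)\le4\cdot2^{-l(\omega)/\theta}$.

Put $h_1=u_1^{1/\theta}$ and $\Psi(r)=h_1\min\{1,(r/h_1)^{1/(1+\epsilon)}\}$. This function is concave, nondecreasing and zero only at $0$. The required compact space is $\Omega^2$ with the metric

$$d\big((\omega_1,\omega_2),(\omega_1',\omega_2')\big)=\max\{\Delta(\omega_1+\omega_1'),\ \Psi(\Delta(\omega_2+\omega_2'))\}.$$

*Step 3: the random measures.* Fix $\tau\in\{0,1\}$. A *block of level $j$* is an unordered pair of binary words of length $j+k$ that first differ at position $j$. Each of the two words has $L$ extensions of length $j+q$. Use the extensions of one word as row indices and those of the other as column indices.

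Attach an $L\times L$ matrix $T$ to each block. If $j<j_0$, let $T=0$. If $j\ge j_0$, let

$$T=\tau\mathbf 1\mathbf 1^\top+P\xi P,\qquad P=I-L^{-1}\mathbf 1\mathbf 1^\top .$$

Here the entries of $\xi$ are independent integers, independent across blocks, with law

$$\varpi_j(i)\propto(R_j+1-|i|)_+^2 .$$

The entries of $T$ lie in $\mathcal T_j$. For $j\ge j_0$, every row and every column of $T$ has average $\tau$. If $x,y\in\Sigma$ first differ at position $j$, write $T(x,y)$ for the entry indexed by $x|_{j+q}$ and $y|_{j+q}$.

We now split each entry into two shares. Let $\mathsf w\in\mathcal W$ have length $j+q$, and let $\{\mathsf a,\mathsf a+\mathsf w\}$ be a pair of words of that length. This pair indexes an entry $t$ of a block of level $j$. Given the matrices, draw $(\sigma(\mathsf a,\mathsf w),\sigma(\mathsf a+\mathsf w,\mathsf w))$ uniformly among the elements of $G^2$ with sum $\mathrm{enc}_j(t)$, independently for all $\mathsf w$ and all pairs. Each share taken alone is uniform on $G$.

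Finally, draw independent Haar-distributed elements $\zeta_{\mathsf a}\in\Omega$, indexed by the words of length $j_1-1$. Define the continuous maps

$$\Phi(x)=\Big(x,\big(\sigma(x|_{\operatorname{length}(\mathsf w)},\mathsf w)\big)_{\mathsf w\in\mathcal W}\Big),\qquad\Xi(x)=\big(\Phi(x),\ \tau\Phi(x)+\zeta_{x|_{j_1-1}}\big).$$

Let $\mu_\tau$ be the image under $\Xi$ of the uniform measure on $\Sigma$. Its support is $\Xi(\Sigma)$.

*Step 4: proof of (a).* Fix a realization. For $x\neq y$, put $z=x+y$, $j=j(z)$ and $\omega=\Phi(x)+\Phi(y)$. Then $t(\omega)=T(x,y)$ and $l(\omega)=j$. As $u(\omega)\ge2^{-j-1}$, the maximum defining $\Delta(\omega)$ is attained by its first term. So $r(x,y):=\Delta(\omega)$ satisfies

$$r(x,y)^\theta=F^{-1}_{p(z),T(x,y)}(v(z)).$$

Fix $x$ and let $y$ be uniform. Given $j$ and $z|_{j+k}$, the entry $T(x,y)$ is chosen uniformly along one row or one column, and $v(z)$ is an independent uniform variable. Since $F_{p,t}$ is affine in $t$, the conditional distribution function of $r(x,y)^\theta$ is $F_{p(z),\tau}$. This also holds for $j<j_0$, where $F_{p,t}$ does not depend on $t$. By (15),

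$$\mathbb P(r(x,y)\le h)=h^\theta+\tau g(h^\theta),\qquad0<h\le1. \tag{18}$$

If $r(x,y)\ge h_1$, then $d(\Xi(x),\Xi(y))=r(x,y)$ because $\Psi\le h_1$. If $r(x,y)<h_1$, then $j\ge j_1$, so $x$ and $y$ use the same $\zeta$. Their images are then at distance $r(x,y)$ if $\tau=0$, and at distance $\Psi(r(x,y))<h_1$ if $\tau=1$.

Thus (18) proves (a) when $\tau=0$ or $h\ge h_1$. For $\tau=1$ and $h<h_1$, it gives

$$\mathbb P\big(r(x,y)\le h_1(h/h_1)^{1+\epsilon}\big)=u_1(h^\theta/u_1)^{1+\epsilon}(u_1/u_0)^\epsilon=h^\theta(h^\theta/u_0)^\epsilon,$$

which is the remaining case.

*Step 5: proof of (b).* Write the sample as $\Xi(x_1),\dots,\Xi(x_n)$, with the $x_i$ independent and uniform. Let $E$ be the event that

1. the prefixes $x_i|_{j_1-1}$ are distinct, and
2. no word of length $j_0+k$ is a prefix of more than $L/2$ of the $x_i$.

Union bounds and $\binom n{L/2}\le(2en/L)^{L/2}$ give

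$$\mathbb P(E^c)\le n^22^{-j_1}+2^{j_0+k}(2enu_02^{-q})^{L/2}.$$

Condition on values of the $x_i$ for which $E$ holds. The second coordinates of the $\Xi(x_i)$ are then independent Haar variables, independent of the first coordinates, for either value of $\tau$.

Among the first coordinates, both shares of an entry appear only if that entry is some $T(x_i,x_{i'})$. All other visible shares are independent and uniform. Hence the sample is obtained from the array $(T(x_i,x_{i'}))_{i<i'}$ by a randomization that does not depend on $\tau$. It suffices to compare the two laws of this array.

Consider a block of level $j\ge j_0$. Let $\mathcal I$ and $\mathcal J$ be the sets of its rows and columns that are prefixes of sample points. The observed entries are those in $\mathcal I\times\mathcal J$, and $|\mathcal I|,|\mathcal J|\le L/2$ on $E$.

Choose a vector $\mathbf e$ equal to $1$ on $\mathcal I$, to $-1$ on $|\mathcal I|$ other rows, and to $0$ elsewhere. Choose $\mathbf f$ in the same way for $\mathcal J$. Both have zero sum, so

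$$P(\xi+\mathbf e\mathbf f^\top)P=P\xi P+\mathbf e\mathbf f^\top .$$

On $\mathcal I\times\mathcal J$ this matrix equals $\mathbf 1\mathbf 1^\top+P\xi P$. For the observed entries, changing $\tau$ from $0$ to $1$ is therefore the same as shifting $4|\mathcal I||\mathcal J|$ entries of $\xi$ by $\pm1$.

The normalizing constant of $\varpi_j$ is at least $\frac23(R_j+1)^3$. The squared Hellinger distance for one shift is thus

$$\sum_i\big(\sqrt{\varpi_j(i)}-\sqrt{\varpi_j(i\pm1)}\big)^2\le\frac3{(R_j+1)^2}\le C\,4^k\epsilon^2\ell_j^2 .$$

Squared Hellinger distance is subadditive over independent coordinates and dominates $\mathrm{TV}^2$ [16, Section 2.4]. Also, $|\mathcal I||\mathcal J|$ is at most the number of sample pairs belonging to the block. With $\ell_j=0$ for $j<j_0$, the squared conditional total variation distance is at most

$$C\,4^k\epsilon^2\sum_{i<i'}\ell_{j(x_i+x_{i'})}^2 .$$

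Since $\mathbb P(j(x_i+x_{i'})=j)=2^{-j}$, the expectation of this bound is at most

$$Cn^24^k\epsilon^2\sum_{j\ge j_0}2^{-j}(j-j_0+1)^2\le C'n^2u_04^k\epsilon^2 .$$

Taking square roots by Jensen's inequality and adding $\mathbb P(E^c)$ proves (b). ∎

## 5 Concluding remarks

When $\rho>\theta/2$, the distances between $n$ curves satisfying (2)–(3) carry more information about the complexity index than $n^2$ independent distances would. Table 1 shows the size of the effect for $\theta=2$.

| $\rho$ | $1/2$ | $1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| Exponent for $n^2$ independent distances | $1/3$ | $1/2$ | $2/3$ | $4/5$ | $1$ |
| Optimal exponent $\kappa(2,\rho)$ | $1/3$ | $1/2$ | $3/4$ | $1$ | $3/2$ |

Table 1: Exponents of the rates of convergence for $\theta=2$.

Several questions remain open. The bounds differ by a logarithmic factor at $\rho=\theta/2$. The estimator uses $\rho$ and $A$, and its sample splitting was chosen to simplify the proof. Theorem 1 applies to curves in $L^2[0,1]$, but Theorem 2 is proved for the uniform norm, so Hilbert geometry may allow still faster rates. Finally, the exponential volumetric terms also considered in [3] fall outside condition (2).
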